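# Generic Convergence of the Bregman Proximal Point Algorithm without the Cutting Plane Property

Claude

*Autonomous unpublished manuscript*

We study the Bregman Proximal Point Algorithm (BPPA) for monotone variational inequalities on convex sets whose boundary may be curved in some directions and flat in others. The kernel is any continuous, strictly convex, zone-coercive function, the regularization parameters are bounded above, and the cutting plane property is not assumed.

Suppose that the feasible set is semialgebraic, or definable in an o-minimal structure, and that the operator $F$ is locally Lipschitz. We prove that for almost every vector $q$ the iterates for $F+q$ converge to a solution whenever one exists. The exceptional set does not depend on the kernel or the starting point. The proof rests on a convergence criterion which also covers strictly complementary problems with analytic and semidefinite constraints satisfying Slater's condition. On arbitrary closed convex sets with interior, we obtain convergence for almost every solvable problem with the parameters $1/(k+1)$. For almost every solvable affine problem on a definable set, with sufficiently regular kernels and parameters bounded away from zero, the Bregman distance to the solution is $O(k^{-\gamma})$ for all $\gamma<1/2$.

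*Keywords:* Monotone operators, variational inequalities, Bregman distances, Proximal Point Algorithm, cutting plane property, genericity

*Mathematics Subject Classification:* 47J20, 65K15, 90C22, 90C25, 90C33

## 1. Introduction

For a set $K\subset\mathbb R^n$ and a multi-valued operator $F$, the variational inequality $VI(K,F)$ asks for

$$x^*\in K \text{ and } f^*\in F(x^*)\quad\text{with}\quad \langle f^*,x-x^*\rangle\ge0\quad\forall x\in K. \tag{1}$$

We call $(x^*,f^*)$ a solution pair. The solution set is denoted by $SOL(K,F)$ and the normal cone of $K$ by $N_K$. The following is assumed throughout.

**Assumption A.**

(A.1) $K$ is closed and convex, and $\operatorname{int}K\neq\emptyset$.

(A.2) $F$ is monotone on $K$ and has nonempty convex values there. If $z^k\to z$ in $K$ and $f^k\in F(z^k)$, then a subsequence of $\{f^k\}$ converges to an element of $F(z)$.

By (A.2), $F$ is upper semicontinuous, compact-valued and bounded on bounded subsets of $K$. The assumption holds for continuous monotone maps, and for maximal monotone operators with $K\subset\operatorname{int}\operatorname{dom}F$. Affine equality constraints are handled by working in the affine hull of the feasible set.

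The classical analysis of the BPPA relies on the *cutting plane property* (cut property). It says that $x\in K$ is a solution as soon as $\langle f,x^*-x\rangle\ge0$ for some $f\in F(x)$ and some solution $x^*$. Paramonotone operators have this property, and convergence for them is proved in [5, 6, 9, 18]. Saddle-point operators need not have it, and a small perturbation need not restore it.

**Example 1.1.** Let $\omega>0$ and

$$K=\{(u,w,v)\in\mathbb R^3:\ v\ge w^2/2\},\qquad F(u,w,v)=(\omega w,-\omega u,1).$$

For every $q$ with $q_3>-1$, the problem $VI(K,F+q)$ has exactly one solution $x^*$. It is given by $\omega w=-q_1$, $v=w^2/2$ and $\omega u=q_2+(1+q_3)w$. Every point $x=x^*+(s,0,0)$ lies in $K$ and satisfies $\langle F(x)+q,x^*-x\rangle=0$. So the cut property fails for an open set of $q$.

Without the cut property, convergence is known if there is an interior solution [8, 10, 11]. Langenberg [10] proved convergence when $\partial K$ contains no line segment, under a weak form of pseudomonotonicity, and conjectured that it persists on more general sets. On polyhedra one may change the method [2]. Orabona [14] recently proved convergence of the optimistic entropic method for smooth convex-concave problems on products of simplices. The local theory in [3] assumes a second-order sufficiency condition. For semidefinite games, [19] treats a regularized entropic method under a unique full-rank equilibrium, and [20] studies lower bounds.

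These results leave out merely monotone problems with boundary solutions on the semidefinite cone, on a product of balls, or on the set of Example 1.1. Two difficulties meet there. Cluster points are not known to be solutions. Moreover, $x^k\to\bar x$ need not imply $D_h(\bar x,x^k)\to0$ for the Bregman distance $D_h$; among compact sets, this implication holds only on polytopes [15].

We prove the following.

- The BPPA converges for every kernel if one solution pair satisfies two local inequalities, which we call *balancedness* (Theorem 4.3). The solution need not be unique.
- If $K$ is definable and $F$ is locally Lipschitz, then for almost every $q$ the BPPA for $F+q$ converges whenever a solution exists (Theorem 5.3). This is our main result. It confirms Langenberg's conjecture for almost all such problems.
- For analytic convex inequalities and linear matrix inequalities with a Slater point, strict complementarity implies convergence (Theorem 5.5).
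- For arbitrary $K$ and almost every solvable $F+q$, the iterates converge if the regularization parameters are $1/(k+1)$. They converge in mean square if the kernel is strongly convex and the parameters are bounded away from zero (Theorem 5.6).
- For affine problems with a unique solution, under further regularity assumptions, the sharp threshold for the decay exponent of $D_h(x^*,x^k)$ is $1/2$ (Theorem 6.1, Example 6.3).

## 2. Kernels and the BPPA

**Definition 2.1.** A function $h:K\to\mathbb R$ is a *kernel* if

(B.1) $h$ is continuous and strictly convex on $K$;

(B.2) $h\in C^1(\operatorname{int}K)$ and $\nabla h(\operatorname{int}K)=\mathbb R^n$ (zone-coercivity).

Its Bregman distance is $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

Nothing is assumed about the boundary behaviour of $D_h$. In particular, we use neither alternative of condition (B.5) in [10]. One example is $\operatorname{tr}(X\log X)$ on the semidefinite cone. Another is the function of Kaplan and Tichatschke [9],

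$$h(x)=-\sum_i(-g_i(x))^p+\frac\kappa2\|x\|^2,\qquad 0<p<1,\quad\kappa>0, \tag{2}$$

for finitely many convex $C^1$ constraints $g_i\le0$ with a Slater point.

We allow the relative errors of Solodov and Svaiter [18].

**Algorithm 2.2.**

1. *Choose $x^0\in\operatorname{int}K$, $\sigma\in[0,1)$ and $\bar\chi>0$.*
2. *Given $x^k$, choose $\chi_k\in(0,\bar\chi]$. Find $z^k\in K$, $f^k\in F(z^k)$ and $x^{k+1}\in\operatorname{int}K$ with*

$$f^k+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)=0,\qquad D_h(z^k,x^{k+1})\le\sigma D_h(z^k,x^k). \tag{3}$$

For $\sigma=0$ we have $z^k=x^{k+1}$, which is the BPPA. See [5] for solvability of the subproblems. Our results hold for every infinite sequence satisfying (3).

**Remark 2.3.** Let $F$ be $L$-Lipschitz and $h$ be $\kappa$-strongly convex. The mirror-prox method [13] defines $z^k$ by $\nabla h(z^k)=\nabla h(x^k)-F(x^k)/\chi_k$. Then

$$D_h(z^k,x^{k+1})+D_h(x^{k+1},z^k)=\chi_k^{-1}\langle F(z^k)-F(x^k),z^k-x^{k+1}\rangle .$$

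Young's inequality gives $D_h(z^k,x^{k+1})\le (L/(\kappa\chi_k))^2D_h(z^k,x^k)$. So this explicit method is covered if $\inf\chi_k>L/\kappa$.

## 3. Standard estimates

This section collects known facts (cf. [10, 18]) in a continuous time scale. The letters $c,C$ denote positive constants which may change from line to line.

Put $t_0=0$ and $t_{k+1}=t_k+1/\chi_k$. For $t\in[t_k,t_{k+1})$ let

$$z(t)=z^k,\qquad f(t)=f^k,\qquad \eta(t)=\eta_k:=D_h(z^k,x^k).$$

Let $y(t)$ and $E(u,t)$ be the piecewise affine functions of $t$ with $y(t_k)=\nabla h(x^k)$ and $E(u,t_k)=D_h(u,x^k)$. Then $\dot y=-f$, $E\ge0$ and $E(z(t),t)\le\eta(t)$. For $u,v\in K$,

$$E(u,t)-E(v,t)=h(u)-h(v)-\langle y(t),u-v\rangle. \tag{4}$$

Since $E\ge0$, it follows for $\theta\in[0,1]$ that

$$\theta h(u)+(1-\theta)h(v)-h(\theta u+(1-\theta)v)\le\theta E(u,t)+(1-\theta)E(v,t). \tag{5}$$

Using (4) with $v=z^k$ at the times $t_k$ and $t_{k+1}$, we obtain from (3)

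$$\dot E(u,t)\le-\langle f(t),z(t)-u\rangle-(1-\sigma)\chi_k\eta_k\qquad(t_k<t<t_{k+1}). \tag{6}$$

For a solution pair $(x^*,f^*)$ we write $\ell(t)=\langle f^*,z(t)-x^*\rangle\ge0$.

**Lemma 3.1.** *Let $(x^*,f^*)$ be a solution pair.*

1. *$E(x^*,\cdot)$ is nonincreasing, $\int_0^\infty\ell(t)\,dt<\infty$ and $\sum_k\eta_k<\infty$.*
2. *The sequences $\{x^k\}$, $\{z^k\}$, $\{f^k\}$ are bounded, $z^k-x^k\to0$ and $z^k-x^{k+1}\to0$.*
3. *If $u\in K$, $s_j\to\infty$ and $E(u,s_j)\to0$, then $z(s_j)\to u$.*
4. *If $x^k\to\bar x$, then $\bar x\in SOL(K,F)$ (cf. [10], Theorem 4.3).*

**Proof.** *1.* By monotonicity, $\langle f(t),z(t)-x^*\rangle\ge\ell(t)$. Now integrate (6).

*2.* If $s=\|x^k-x^*\|\ge1$, apply (5) with $u=x^k$, $v=x^*$, $\theta=1/s$ and $t=t_k$. This bounds $h(x^k)/s$ from above. By (B.2), $h$ has affine minorants of every slope, so it grows superlinearly. Hence $\{x^k\}$ is bounded.

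Suppose that $\|z^k-x^k\|\ge\varepsilon$ infinitely often. For these $k$, let $u^k\in[x^k,z^k]$ have distance $\varepsilon$ from $x^k$. By convexity, $D_h(u^k,x^k)\le\eta_k\to0$. Passing to cluster points of $(u^k,x^k)$ in (5), with $\theta=1/2$, contradicts strict convexity. The same argument applies to $z^k-x^{k+1}$. Thus $\{z^k\}$ is bounded, and so is $\{f^k\}$ by (A.2).

*3.* Pass to cluster points in (5) with $v=z(s_j)$ and $\theta=1/2$.

*4.* By (A.2), the means $t^{-1}\int_0^tf$ have a cluster point $g\in F(\bar x)$ as $t\to\infty$. By (6), $\int_0^t\langle f,z-u\rangle\le E(u,0)$ for all $u\in K$. Division by $t$ gives $\langle g,\bar x-u\rangle\le0$. □

## 4. A lemma on balanced solutions and its consequence

A *profile* is a function of the form

$$\rho(d)=\sum_{j=1}^m|\langle a_j,d\rangle|^{p_j},\qquad m\ge0,\quad a_j\in\mathbb R^n,\quad p_j\ge1.$$

**Definition 4.1.** A pair $(x^*,f^*)$ with $x^*\in K$ and $-f^*\in N_K(x^*)$ is *balanced* if there are a profile $\rho$ and a constant $C$ such that for all small $d$:

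(R.1) $\rho(d)\le C\langle f^*,d\rangle$ whenever $x^*+d\in K$;

(R.2) $\operatorname{dist}(x^*+d,K)\le C\rho(d)$.

An interior solution is balanced with $\rho=0$. In Example 1.1 with $q=0$ one can take $\rho=|v|+w^2$. Condition (R.1) will bound the iterates and (R.2) the gradients $y(t)$. Because the profile is the same in both, the two bounds are reciprocal in every direction.

We first choose coordinates. Order the exponents increasingly and delete each $a_j$ that lies in the span of its predecessors. On bounded sets this changes $\rho$ only by a bounded factor. Complete the remaining vectors to a basis $a_1,\dots,a_n$, with dual basis $e_1,\dots,e_n$. Put $\alpha_i=1/p_i$ for the retained vectors and $\alpha_i=0$ for the added ones.

For a difference of points $d$ write $d_i=\langle a_i,d\rangle$. For a gradient or operator value $g$ write $g_i=\langle g,e_i\rangle$. Then $\langle g,d\rangle=\sum_ig_id_i$.

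**Lemma 4.2.** *Let $(x^*,f^*)$ be a balanced solution pair. Then*

$$|y_i(t)|\le Ct^{\alpha_i}\qquad(t\ge1,\ 1\le i\le n). \tag{7}$$

*Moreover, there are $\bar x\in K$, $\tau_j\to\infty$ and $\delta_j\to0$ such that $z(\tau_j)\to\bar x$, $E(\bar x,\tau_j)\to0$, and*

$$\int_{\tau_j}^{\tau_j+s}\ell(t)\,dt\le\frac{\delta_j\,s}{\tau_j}\qquad(s>0), \tag{8}$$

$$|(z(t)-\bar x)_i|\le C\ell(t)^{\alpha_i}\qquad(t\ge0,\ \alpha_i>0). \tag{9}$$

**Proof.** Fix a small $\varepsilon>0$. Let $u=x^*\pm\varepsilon t^{-\alpha_i}e_i$, and let $u'$ be its projection onto $K$. By (R.2), $\|u-u'\|\le C/t$. The points $u'$ stay bounded, so (4) and Lemma 3.1 give

$$\langle y(t),u'-x^*\rangle\le E(x^*,0)+h(u')-h(x^*)\le C.$$

Since $f$ is bounded, $\|y(t)\|\le Ct$. Hence $\langle y(t),u-x^*\rangle\le C$ for both signs, which is (7).

The times $\tau_j$ come from F. Riesz's rising sun argument. For $j\ge1$ put $\varepsilon_j=1/j+\int_j^\infty\ell$. The continuous function

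$$t\mapsto\int_j^t\ell-\varepsilon_j\,\frac{t-j}{j}$$

vanishes at $j$ and is negative for $t\ge2j$. So it attains its maximum over $[j,\infty)$ at some $\tau_j\in[j,2j]$. Maximality gives (8) with $\delta_j=2\varepsilon_j$. As $\ell$ is right-continuous, also $\ell(\tau_j)\le\delta_j/\tau_j$.

Pass to a subsequence with $z(\tau_j)\to\bar x$. Applying (R.1) to a fixed small multiple of $z(t)-x^*$ gives $|(z(t)-x^*)_i|\le C\ell(t)^{\alpha_i}$ for $\alpha_i>0$. Therefore $(\bar x-x^*)_i=0$ for these $i$, and (9) follows.

Finally, by (4),

$$E(\bar x,\tau_j)\le\eta(\tau_j)+h(\bar x)-h(z(\tau_j))+\sum_iy_i(\tau_j)\,(z(\tau_j)-\bar x)_i .$$

The terms with $\alpha_i=0$ tend to zero because $y_i$ is bounded. By (7) and (9), each other term of the sum is at most $C\tau_j^{\alpha_i}(\delta_j/\tau_j)^{\alpha_i}=C\delta_j^{\alpha_i}$ in modulus. So $E(\bar x,\tau_j)\to0$. □

We do not yet know that $\bar x$ is a solution, so $E(\bar x,\cdot)$ might increase again. The next proof excludes this by alternating two observations. A long stay near $\bar x$ forces some components of an element of $F(\bar x)$ to vanish. The vanishing of these components forces a longer stay.

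**Theorem 4.3.** *Let Assumption A hold, and suppose that $VI(K,F)$ has a balanced solution pair. Then, for every kernel, the sequence $\{x^k\}$ of Algorithm 2.2 converges to some $\bar x\in SOL(K,F)$, and $D_h(\bar x,x^k)\to0$.*

**Proof.** Take $\bar x,\tau_j,\delta_j$ from Lemma 4.2. For $\beta\in[0,1)$ consider the statement

$$(H_\beta)\qquad \sup\big\{\|z(t)-\bar x\|:\ \tau_j\le t\le\tau_j+R\tau_j^\beta\big\}\to0\quad(j\to\infty)\quad\text{for every }R>0.$$

An interval of length $R$ meets at most $R\bar\chi+2$ steps, and $z^{k+1}-z^k\to0$. Hence $(H_0)$ holds.

Assume $(H_\beta)$. We claim that

$$\text{there is } g\in F(\bar x)\text{ with } g_i=0\text{ whenever }\alpha_i\le\beta. \tag{10}$$

Fix $R$. The mean of $f$ over the interval in $(H_\beta)$ is

$$\frac{y(\tau_j)-y(\tau_j+R\tau_j^\beta)}{R\tau_j^\beta}.$$

By $(H_\beta)$ and (A.2), these means have a cluster point $g^R\in F(\bar x)$. For large $j$ we have $R\tau_j^\beta\le\tau_j$. So (7) gives $|g^R_i|\le C/R$ whenever $\alpha_i\le\beta$, with $C$ independent of $R$. Letting $R\to\infty$ in the compact set $F(\bar x)$ proves (10).

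Let $\beta'$ be the smallest element of $\{\alpha_1,\dots,\alpha_n,1\}$ that exceeds $\beta$. By (6), monotonicity, (10), (9) and the boundedness of $\ell$,

$$\dot E(\bar x,t)\le-\langle g,z(t)-\bar x\rangle\le C\ell(t)^{\beta'}\quad\text{for almost all }t. \tag{11}$$

If $\beta'<1$, then Jensen's inequality and (8) give, for $0<s\le R\tau_j^{\beta'}$,

$$E(\bar x,\tau_j+s)\le E(\bar x,\tau_j)+Cs\Big(\frac{\delta_j}{\tau_j}\Big)^{\beta'}\le E(\bar x,\tau_j)+CR\,\delta_j^{\beta'}.$$

The right-hand side tends to zero. By Lemma 3.1(3), $(H_{\beta'})$ holds.

After at most $n+1$ rounds we reach $\beta'=1$. Then (11) yields

$$\sup_{t\ge\tau_j}E(\bar x,t)\le E(\bar x,\tau_j)+C\int_{\tau_j}^\infty\ell(t)\,dt\to0 .$$

Thus $D_h(\bar x,x^k)\to0$. By Lemma 3.1, $x^k\to\bar x$ and $\bar x\in SOL(K,F)$. □

## 5. Convergence analysis

### 5.1. Almost all problems on definable sets

Let $P$ denote the Euclidean projection onto $K$. It serves only as a tool of the analysis.

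**Definition 5.1.** A point $\xi\in\mathbb R^n$ is *smooth* if, near $\xi$, the map $P$ is of class $C^2$ and both $DP$ and $I-DP$ have constant rank.

Let $-f^*\in N_K(x^*)$, and suppose that $\xi^*=x^*-f^*$ is smooth. Then $P(\xi^*)=x^*$. Since $P$ is nonexpansive and is the gradient of a convex function, $A=DP(\xi^*)$ is symmetric with eigenvalues in $[0,1]$. Put

$$U=\ker(I-A),\qquad V=\ker A,\qquad W=(U+V)^\perp .$$

These are the flat, normal and curved directions. Subscripts $U,V,W$ denote orthogonal components.

**Lemma 5.2.** *In this situation $f^*\in V$, and*

$$x^*+u\in K,\qquad -f^*+v\in N_K(x^*)\qquad\text{for all small }u\in U,\ v\in V. \tag{12}$$

*The face $\Phi=\{x\in K:\langle f^*,x-x^*\rangle=0\}$ has affine hull $x^*+U$. The pair $(x^*,f^*)$ is balanced, with a profile comparable to $\|d_V\|+\|d_W\|^2$.*

**Proof.** Consider the convex sets

$$P^{-1}(x^*)=x^*+N_K(x^*),\qquad (I-P)^{-1}(-f^*)=\Phi-f^*.$$

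By the constant rank theorem they are manifolds near $\xi^*$, with tangent spaces $V$ and $U$ at $\xi^*$. Every chord from $\xi^*$ is a tangent direction, so the sets lie in $\xi^*+V$ and $\xi^*+U$. Having full dimension there, they are relative neighbourhoods of $\xi^*$. This proves (12) and the claim on $\Phi$. Since $0\in N_K(x^*)$, it also gives $f^*\in V$.

For $w\in W$ we have

$$P(\xi^*+w)=x^*+Aw+O(\|w\|^2). \tag{13}$$

As $A$ is invertible on $W$, it follows that $\operatorname{dist}(x^*+w,K)\le C\|w\|^2$. The distance function is convex and $1$-Lipschitz, so

$$\operatorname{dist}(x^*+d,K)\le\|d_V\|+\tfrac12\operatorname{dist}(x^*+2d_U,K)+\tfrac12\operatorname{dist}(x^*+2d_W,K)\le\|d_V\|+C\|d_W\|^2.$$

This is (R.2).

Now let $x^*+d\in K$ with $d$ small. By (12), $\langle v,d\rangle\le\langle f^*,d\rangle$ for all small $v\in V$. Hence $\|d_V\|\le C\langle f^*,d\rangle$. Next insert (13) into

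$$\langle\xi^*+w-P(\xi^*+w),\,x^*+d-P(\xi^*+w)\rangle\le0 .$$

Since $\langle f^*,Aw\rangle=0$, we get $\langle(I-A)w,d\rangle\le\langle f^*,d\rangle+C\|w\|^2$. The map $I-A$ is positive definite on $W$. Taking for $w$ a small fixed multiple of $d_W$ therefore gives $\|d_W\|^2\le C\langle f^*,d\rangle$. This proves (R.1). □

We call $K$ *definable* if it is definable in an o-minimal expansion of the real field [7]. This includes all semialgebraic sets and all sets described by finitely many inequalities in polynomials, exponentials and logarithms. In particular it includes the semidefinite, second-order, power and exponential cones, with their products and affine sections.

We use the $C^2$ cell decomposition theorem [7]. Given a definable map on $\mathbb R^n$ and finitely many definable sets, it provides a finite partition of $\mathbb R^n$ into definable $C^2$ manifolds, compatible with these sets, on each of which the map is $C^2$.

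Generic strict complementarity and quadratic growth are familiar from semidefinite and semialgebraic optimization [1, 4]. Lemma 5.2 and the dimension count below belong to that circle of ideas.

**Theorem 5.3.** *Let $K$ be a definable closed convex set with nonempty interior.*

1. *Let $F:K\to\mathbb R^n$ be monotone and locally Lipschitz. There is a set $\mathcal Q\subset\mathbb R^n$ of Hausdorff dimension at most $n-1$, depending only on $K$ and $F$, with the following property. If $q\notin\mathcal Q$ and $VI(K,F+q)$ is solvable, then every sequence generated by Algorithm 2.2 for $F+q$, with any kernel, converges to a solution.*
2. *Let $F$ be maximal monotone, possibly multi-valued, with $\operatorname{dom}F=\mathbb R^n$. Then the same holds for the operators $F(\cdot+b)+q$, for all $(b,q)$ outside a Lebesgue null subset of $\mathbb R^{2n}$ which depends only on $K$ and $F$.*

**Proof.** The map $P$ is definable. So are the sets on which $DP$ exists and $DP$, $I-DP$ have prescribed ranks. In a cell decomposition for these data, every point of an open cell is smooth. Hence the set $\mathcal N$ of non-smooth points lies in finitely many manifolds of dimension less than $n$.

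*1.* Let $\mathcal Q$ be the image of $\mathcal N$ under the locally Lipschitz map

$$\xi\mapsto P(\xi)-\xi-F(P(\xi)).$$

Its Hausdorff dimension is at most $n-1$. If $(x^*,f^*)$ is a solution pair for $F+q$, this map sends $x^*-f^*$ to $q$. So $x^*-f^*$ is smooth whenever $q\notin\mathcal Q$. Apply Lemma 5.2 and Theorem 4.3.

*2.* The resolvent $J=(I+F)^{-1}$ is nonexpansive on $\mathbb R^n$. Given a solution pair for $F(\cdot+b)+q$, put $\xi=x^*-f^*$ and $\zeta=x^*+b+f^*-q$. Then $P\xi=x^*$ and $J\zeta=x^*+b$, so

$$(b,q)=\big(J\zeta-P\xi,\ P\xi-\xi+J\zeta-\zeta\big).$$

The right-hand side is a Lipschitz function of $(\xi,\zeta)\in\mathbb R^{2n}$. It maps the null set $\mathcal N\times\mathbb R^n$ to a null set. Outside this image we conclude as before. □

### 5.2. Strictly complementary problems

For an individual problem, balancedness can be read off the multipliers. We need the following form of Schulz's normal form for convex functions of finite type [17], and include a proof.

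**Lemma 5.4.** *Let $\varphi\ge0$ be convex and real-analytic on $\mathbb R^n$, with $\varphi(0)=0$. Then $c\rho\le\varphi\le C\rho$ near $0$ for some profile $\rho$.*

**Proof.** Let $\operatorname{ord}(d)\in\{2,3,\dots,\infty\}$ be the order of vanishing of $s\mapsto\varphi(sd)$ at $0$. By convexity, the sets $\{\operatorname{ord}\ge p\}$ are subspaces. The function $\varphi$ vanishes on $\{\operatorname{ord}=\infty\}$, so by convexity it is constant along this subspace, which we factor out.

Choose a basis adapted to the remaining flag of subspaces. Let $p_i$ be the orders of its vectors, let $d_i$ be the coordinates, and put $\rho(d)=\sum|d_i|^{p_i}$. Convexity gives $\varphi\le C\rho$ near $0$.

Consequently the functions $d\mapsto s^{-1}\varphi\big((s^{1/p_i}d_i)_i\big)$ stay locally bounded as $s\downarrow0$. Thus the Taylor series of $\varphi$ contains no monomial $d^\nu$ with $\sum\nu_i/p_i<1$, and these functions converge locally uniformly to a convex polynomial $Q\ge0$.

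The zero set of $Q$ is convex and contains $0$. Since $Q$ is a polynomial, this set is a subspace. It is invariant under the dilations $d\mapsto(s^{1/p_i}d_i)_i$. If it were nontrivial, it would therefore contain some $d\neq0$ spanned by basis vectors of a single order $p$. Then $\varphi(sd)=o(s^p)$, contrary to the choice of the basis. So $Q$ is positive on the compact set $\{\rho=1\}$, and uniform convergence gives $\varphi\ge c\rho$ near $0$. □

**Theorem 5.5.** *Let $F$ satisfy* (A.2)*, and let*

$$K=\{x:\ g_i(x)\le0\ (1\le i\le m),\ \ \mathcal A(x)\succeq0\}.$$

*Here the $g_i$ are convex and real-analytic on $\mathbb R^n$, and $\mathcal A$ is an affine map into the symmetric matrices, with linear part $\mathcal A_0$. Assume that some point satisfies all constraints strictly. Suppose that there is a solution pair with*

$$f^*=\mathcal A_0^*S-\sum_{i:\,g_i(x^*)=0}\mu_i\nabla g_i(x^*),\qquad \mu_i>0,\quad S\succeq0,\quad S\mathcal A(x^*)=0,\quad S+\mathcal A(x^*)\succ0 .$$

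*Then, for every kernel, Algorithm 2.2 converges to a solution.*

**Proof.** Sums run over the active indices. Put $\varphi_i(d)=g_i(x^*+d)-\langle\nabla g_i(x^*),d\rangle\ge0$. In a suitable orthonormal basis,

$$\mathcal A(x^*+d)=\begin{pmatrix}X+A_1d&A_2d\\(A_2d)^T&A_3d\end{pmatrix},\qquad S=\begin{pmatrix}0&0\\0&S_3\end{pmatrix},\qquad X\succ0,\ S_3\succ0,$$

with linear maps $A_1,A_2,A_3$. By Lemma 5.4, the function

$$r(d)=\sum\big(|\langle\nabla g_i(x^*),d\rangle|+\varphi_i(d)\big)+\|A_2d\|^2+\|A_3d\|$$

is comparable to a profile near $0$.

Let $d$ be small and $x^*+d\in K$. Then $0\le\varphi_i(d)\le-\langle\nabla g_i(x^*),d\rangle$ and $A_3d\succeq0$. The Schur complement gives $\|A_2d\|^2\le C\|A_3d\|$. Hence

$$\langle f^*,d\rangle=\operatorname{tr}(S_3\,A_3d)+\sum\mu_i|\langle\nabla g_i(x^*),d\rangle|\ge c\,r(d),$$

which is (R.1).

For arbitrary small $d$ we have $g_i(x^*+d)\le r(d)$ for all $i$. Again by the Schur complement, $\mathcal A(x^*+d)\succeq-Cr(d)I$. Moving from $x^*+d$ towards the Slater point by a fraction $O(r(d))$ of the way therefore leads into $K$. This is (R.2), and Theorem 4.3 applies. □

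Neither uniqueness of the solution, nor linear independence of the constraints, nor a second-order condition is needed here.

### 5.3. Arbitrary convex sets

Without definability we use a different argument. Under Assumption A, the operator $T=F+N_K$ is maximal monotone. Indeed, the strongly monotone problem $VI(K,F+I-\xi)$ is solvable for every $\xi$, so Minty's criterion applies.

By Mignot's theorem ([12]; see also [16], Chapter 12), a maximal monotone operator on $\mathbb R^n$ is differentiable at almost every point of its domain. Applied to $T^{-1}$, this gives the following. For almost every $q$ such that $VI(K,F+q)$ is solvable, there are $x^*$ and $L$ with

$$\emptyset\ne T^{-1}(v-q)\subset\{u:\ \|u-x^*\|\le L\|v\|\}\qquad\text{for all small }v. \tag{14}$$

**Theorem 5.6.** *Let Assumption A hold. For almost every $q$ such that $VI(K,F+q)$ is solvable, the solution $x^*$ is unique, and Algorithm 2.2 for $F+q$ has the following properties.*

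1. *If $\chi_k=1/(k+1)$, then $x^k\to x^*$ for every kernel.*
2. *If $\inf\chi_k>0$ and the kernel is strongly convex on bounded subsets of $K$, then $\frac1N\sum_{k<N}\|x^k-x^*\|^2\to0$.*

**Proof.** Assume (14). Taking $v=0$ shows uniqueness. For small $v$ choose $u\in T^{-1}(v-q)$. Monotonicity of $T$ and (6) give

$$\langle v,z(t)-u\rangle\le\langle f(t),z(t)-u\rangle\le-\dot E(u,t).$$

Put $p(t)=\int_0^t(z-x^*)$. Integration yields $\langle v,p(t)\rangle\le C+Lt\|v\|^2$. Taking $v$ of length $t^{-1/2}$ in the direction of $p(t)$, we get $\|p(t)\|\le C\sqrt t$ for large $t$.

The mean of $z-x^*$ over $[t_k,t_{k+m}]$ is a difference quotient of $p$. Hence, for large $k$,

$$\|z^k-x^*\|\le\frac{C\sqrt{t_{k+m}}}{t_{k+m}-t_k}+\sum_{i=k}^{k+m-1}\|z^{i+1}-z^i\|. \tag{15}$$

*1.* Here $t_k=k(k+1)/2$. For fixed $m$, (15) and Lemma 3.1 give $\limsup\|z^k-x^*\|\le C/m$. Let $m\to\infty$.

*2.* Strong convexity and $\sum\eta_k<\infty$ imply $\sum\|z^{i+1}-z^i\|^2<\infty$. Fix $R$, and use (15) with $m=\lceil R\sqrt N\rceil$ for $N\le k<2N$. For large $N$, the Cauchy–Schwarz inequality gives

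$$\frac1N\sum_{k=N}^{2N-1}\|z^k-x^*\|^2\le\frac C{R^2}+\frac{2m^2}N\sum_{i\ge N}\|z^{i+1}-z^i\|^2 .$$

Let $N\to\infty$ and then $R\to\infty$. The assertion follows by summing over dyadic blocks and using $z^k-x^k\to0$. □

## 6. The rate of convergence

For a rate we need some regularity of the kernel.

(B.3) $h$ is locally Hölder continuous of order $2/3$ on $K$. Its restriction to the relative interior of each face of $K$ is $C^2$, with positive definite Hessian.

This holds for $\operatorname{tr}(X\log X)$, and for (2) with $p\ge2/3$ and $g_i\in C^2$.

**Theorem 6.1.** *Let $F(x)=Mx+q$ be monotone, let the kernel satisfy* (B.3)*, and let $\inf\chi_k>0$. Suppose that $VI(K,F)$ has a unique solution $x^*$ and that $x^*-F(x^*)$ is smooth. Then*

$$D_h(x^*,x^k)=O(k^{-\gamma})\qquad\text{for every }\gamma<1/2 .$$

If $K$ is definable, the assumptions on $x^*$ hold for almost every $q$ for which the problem is solvable, by (14) and the proof of Theorem 5.3. For strongly convex kernels the theorem gives $\|x^k-x^*\|=O(k^{-1/4+\varepsilon})$ for every $\varepsilon>0$.

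We first refine Lemma 5.2.

**Lemma 6.2.** *Let $\xi^*=x^*-f^*$ be smooth. There is a positive definite $\Gamma$ on $W$ with the following properties.*

1. *For small $(u,w)\in U\times W$ there is $\psi\in V$ with $x^*+u+w+\psi\in K$, such that $\psi\to0$ and $\langle f^*,\psi\rangle=(\frac12+o(1))\langle\Gamma w,w\rangle$ as $(u,w)\to0$.*
2. *If $x^*+d\in K$ and $d\to0$, then $\langle f^*,d\rangle\ge(\frac12-o(1))\langle\Gamma d_W,d_W\rangle$.*

**Proof.** The derivative $A$ is invertible on $U+W$. By the inverse function theorem there are $C^2$ maps $\zeta(u,w)\in U+W$ and $\psi(u,w)\in V$, vanishing at $0$, with

$$P(\xi^*+\zeta)=x^*+u+w+\psi .$$

Since $P(\xi^*+u)=x^*+u$, we have $\psi(u,0)=0$. The nonnegative function $\langle f^*,\psi\rangle$ thus vanishes for $w=0$, together with its derivative. Taylor's formula in $w$ gives the first assertion, and $\Gamma\succ0$ by (R.1).

For the second, take $(u,w)=(d_U,d_W)$. The vector $\nu=\xi^*+\zeta-P(\xi^*+\zeta)$ is normal to $K$ at $P(\xi^*+\zeta)$, so $\langle\nu,d_V-\psi\rangle\le0$. Also $\nu\to-f^*$. By (R.1),

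$$\langle f^*,d\rangle-\langle f^*,\psi\rangle\ge-o(1)\big(\|d_V\|+\|\psi\|\big)\ge-o(1)\big(\langle f^*,d\rangle+\langle f^*,\psi\rangle\big).$$

Now use the first assertion. □

**Proof of Theorem 6.1.** The algorithm is invariant under affine changes of variables and under adding affine functions to $h$. After a translation and linear changes within $U$ and $W$, we may therefore assume

$$x^*=0,\qquad\Gamma=I,\qquad h(u)=(\tfrac12+o(1))\|u\|^2\quad(u\in U,\ u\to0).$$

The conclusions of Lemmas 5.2 and 6.2 are preserved. Write $E(t)=E(0,t)$. By Theorem 4.3, $E(t)\to0$ and $z(t)\to0$. Hence $y(t)=-tf^*+o(t)$. Also $y_U\to0$, because $\langle y,u\rangle\le E+\|u\|^2$ for small $u\in U$.

Fix $\varepsilon\in(0,1/16)$. Below, $t$ is large in terms of $\varepsilon$. Constants $C_\varepsilon\ge1$ may depend on $\varepsilon$, while $c$, $C$ and implied constants do not.

*Step 1: Quadratic approximation of $E$.* Let $x\in K$ be small, and put $l=\langle f^*,x\rangle$. By (R.1) and (B.3),

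$$|h(x)-h(x_U)|\le Cl^{1/3},\qquad\langle y_V,x_V\rangle=-(1+o(1))\,tl .$$

By Young's inequality, $Cl^{1/3}\le\frac\varepsilon2tl+C_\varepsilon t^{-1/2}$. So (4) gives

$$\Big|E(t)-E(x,t)-\langle y_U,x_U\rangle-\langle y_W,x_W\rangle+\tfrac12\|x_U\|^2+tl\Big|\le\varepsilon\big(\|x_U\|^2+tl\big)+C_\varepsilon t^{-1/2}. \tag{16}$$

Put $Y=y_U+t^{-1/2}y_W$ and $Z=z_U+t^{1/2}z_W$. We insert two points into (16): first the point of Lemma 6.2(1) with $(u,w)=(y_U,y_W/t)$, and then $z(t)$. This yields

$$E\ge(\tfrac12-2\varepsilon)\|Y\|^2-C_\varepsilon t^{-1/2}, \tag{17}$$

$$E\le\eta+\langle Y,Z\rangle-(\tfrac12-\varepsilon)\|Z_U\|^2-(1-\varepsilon)t\ell+C_\varepsilon t^{-1/2}. \tag{18}$$

By Lemma 6.2(2),

$$t\ell\ge(\tfrac12-\varepsilon)\|Z_W\|^2. \tag{19}$$

Combining (17)–(19), we find

$$\|Y-Z\|^2\le4\varepsilon\big(\|Y\|^2+\|Z\|^2\big)+2\eta+C_\varepsilon t^{-1/2}.$$

Define the error terms $\Delta=\varepsilon\|Z\|^2+\eta+C_\varepsilon t^{-1/2}$ and $\Theta=\Delta/\sqrt\varepsilon$. The last four inequalities imply

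$$\|Y-Z\|\le C\sqrt\Delta,\qquad\|Y\|+\|Z\|\le C\sqrt{\Delta/\varepsilon},\qquad E\le\tfrac12\|Z\|^2+C\Theta. \tag{20}$$

Since $E\ge0$, (18) also gives $t\ell\le C\Delta/\varepsilon$. Using (R.1) and $\ell\to0$, we obtain for large $t$

$$\|z_W\|+\sqrt t\,\|z_V\|\le C\sqrt\Delta. \tag{21}$$

*Step 2: Reduction to a subspace.* Let $U_0=\{u\in U:(Mu)_U=0\}$. Within one step, $z_U$ is constant and $\Delta$ varies by a factor at most $2$. By (20), $y_U$ moves by $O(\sqrt\Delta)$ during the step, whose length is at least $1/\bar\chi$. Hence $(Mz)_U=-\dot y_U=O(\sqrt\Delta)$. If $z_0$ is the projection of $z$ onto $U_0$, then (20) and (21) give

$$z=z_0+O(\sqrt\Delta),\qquad y_U=z_0+O(\sqrt\Delta). \tag{22}$$

For $u\in U_0$ we have $\langle Mu,u\rangle=0$. Since $M+M^T\succeq0$, this implies $M^Tu=-Mu$.

The map $B:U_0\to W$, $Bu=(Mu)_W$, is injective. Indeed, if $Bu=0$, then $Mu\in V$. By (12), all small multiples of $u$ are then solutions, so $u=0$. Let $B^+$ be the left inverse of $B$ for which $BB^+$ is an orthogonal projection.

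*Step 3: A Lyapunov function.* As is customary for damped oscillators, we add a cross term to the energy. Let $G=\langle y_U,B^+y_W\rangle$. By (17), $|G|\le C_\varepsilon\sqrt t$. By (20)–(22),

$$\begin{aligned}\dot G&=\langle z,MB^+y_W\rangle-\langle y_U,B^+(Mz)_W\rangle\\&=\langle Z_W,BB^+Y_W\rangle-\langle y_U,z_0\rangle+O(\Theta)\\&\le\|Z_W\|^2-\|Z_U\|^2+C\Theta .\end{aligned}$$

By (6) and (19),

$$t\dot E\le-\tfrac12\|Z_W\|^2+C\Theta-ct\eta .$$

Put $\Lambda=E+G/(4t)$, and let $0<\gamma<1/2$. Adding these estimates and using (20), we get

$$t\dot\Lambda+\gamma\Lambda\le\Big(\frac\gamma2-\frac14+C\sqrt\varepsilon\Big)\|Z\|^2+(C_\varepsilon-ct)\eta+C_\varepsilon t^{-1/2}.$$

Choose $\varepsilon$ so small that the first coefficient is negative. For large $t$ we then have $(t^\gamma\Lambda)'\le C_\varepsilon t^{\gamma-3/2}$, which is integrable at infinity. So $E(t)\le\Lambda(t)+C_\varepsilon t^{-1/2}\le C_\varepsilon t^{-\gamma}$. Finally, $t_k\ge k/\bar\chi$. □

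**Example 6.3 (Theorem 6.1 fails for every $\gamma>1/2$).** Take Example 1.1 with $q=0$, $\sigma=0$, $\chi_k=1$ and

$$h(x)=-\tfrac32(v-w^2/2)^{2/3}+\tfrac12\|x\|^2 .$$

Near $(0,0,-1)$ the projection $P$ is of class $C^\infty$, and $DP$ has the eigenvalues $0$, $1$ and one in $(0,1)$. So the assumptions of Theorem 6.1 hold.

Put $\mu=(v-w^2/2)^{-1/3}$ and $s=(1+\mu)w$. Then $\nabla h=(u,s,v-\mu)$. As the iterates are bounded, (3) gives $\mu_k=k+O(1)$ and

$$u_{k-1}=u_k+\frac{\omega s_k}{1+\mu_k},\qquad s_{k-1}=s_k-\omega u_k .$$

Start with $(u_0,w_0)\ne0$. Then $R_k=u_k^2+s_k^2/k$ is positive. With $G_k=u_ks_k/k$, expansion yields

$$R_{k-1}=R_k+\frac1k\Big(\omega^2R_k+\frac{s_k^2}k\Big)+O(k^{-3/2}R_k), \tag{23}$$

$$G_{k-1}=G_k+\frac\omega k\Big(\frac{s_k^2}k-u_k^2\Big)+O(k^{-3/2}R_k).$$

Hence $Q_k=R_k-G_k/(2\omega)=(1+O(k^{-1/2}))R_k$ satisfies

$$Q_{k-1}=\Big(1+\frac{1/2+\omega^2}k+O(k^{-3/2})\Big)Q_k .$$

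Therefore $R_k\sim c\,k^{-1/2-\omega^2}$. If $u_k^2=o(R_k)$, then (23) would give $R_k=k^{-1-\omega^2+o(1)}$, a contradiction. Thus

$$D_h(0,x^k)\ge\tfrac12\|x^k\|^2\ge c\,k^{-1/2-\omega^2}\quad\text{for infinitely many }k,$$

and $\omega>0$ is arbitrary.

## 7. Concluding Remarks

For locally Lipschitz monotone operators on definable sets, the BPPA needs neither the cut property nor a boundary condition on the Bregman distance, except possibly for a set of perturbations of dimension at most $n-1$. The convergence proof uses no formula for the kernel. The estimates of Lemma 4.2 come from the geometry of $K$ at one solution pair, which is why one exceptional set serves all kernels.

Three limitations should be noted.

- We make no assertion about the exceptional perturbations. Thus the conjecture in [10] is confirmed here for almost all problems of the stated class, not for all of them.
- Monotonicity is used in Lemma 3.1(1) and in (11). The results of [10] for operators that are only pseudomonotone with respect to the solution set are not contained in ours.
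- For sets that are not definable and constant parameters, Theorem 5.6 gives only convergence in mean square, and only for kernels that are strongly convex on bounded sets. We do not know whether the whole sequence converges for almost every $q$ in that generality.
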